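# Bandit Multiclass PAC Learning from Pools and Streams: The Confidence Cost of Answering Immediately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a learner with bandit feedback need fewer examples if it may look at all of them before proposing any label? Each example can still be tested only once, so only the timing changes. We show that the answer depends on the confidence. For every class with at most $R$ labels per instance, a pool improves on a stream by a factor $O(\min\{R,\ln(1/\delta)+\log^2 R\})$. A multiplexer built from a random hypergraph attains a factor $\Omega(R/\log R)$. From a pool, this class is as easy to learn as with full labels. From a stream, it pays a confidence direct sum, even when the instance distribution is known. We then determine, up to logarithmic factors, all pairs of pool and stream confidence profiles for $\ln(1/\delta)$ up to the bandit DS dimension. Both profiles increase at most linearly, they start together, and the pool profile is the smaller. There is no other constraint. Finally, the largest gain on the affine multiplexer of Zhang, Yang and Wang is $\Theta(\log n)$, and it becomes polynomial when that class is restricted to vectors of weight two.

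## 1. Introduction

A multiclass learner with bandit feedback proposes one label for each training instance and is told whether the proposal is right. The usual protocol contains a second restriction: the proposal must be made before the next instance is seen. This is natural when the instances are visitors to a service. It is unnecessary when the learner holds a dataset and sends yes/no questions to an annotator. We call the first setting a *stream* and the second a *pool*. With full labels they are the same problem.

Write $\varepsilon$ for the target error, $\delta$ for the failure probability, and $L=\ln(1/\delta)$. Hanneke et al. (2026a) showed that the bandit DS dimension $B$ governs the stream sample complexity of nontrivial classes, up to logarithmic factors that include $L$. Zhang, Yang and Wang (2026), henceforth ZYW, showed that the factor $L$ can be necessary. For $n\ge16$ divisible by four, their affine multiplexer has $B=2n-1$ and stream sample complexity

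$$\Theta\left(\frac{n\min\{n,L\}+L}{\varepsilon}\right).\tag{1}$$

They call this a confidence direct sum, since each of $n$ candidate groups must be refuted separately.

The proof of (1) uses the order of events. A fresh instance is unlikely to combine usefully with the instances already assigned to a group. A pool learner can instead search for instances that combine well and assign them afterwards. We therefore ask: *how much of the cost of confidence is due to the feedback, and how much to answering immediately?*

### 1.1 Main Findings and How They Connect

Write $m^{\mathrm S}$ and $m^{\mathrm P}$ for the stream and pool sample complexities, and call $m^{\mathrm S}/m^{\mathrm P}$ the *gain*. Let $R$ be the largest number of labels realized at one instance.

*First limit the gain.* Every class has gain $O(\min\{R,L+\log^2(2R)\})$. At constant confidence, timing therefore affects only logarithmic factors.

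*Next show that the limit is nearly attained.* We construct classes with

$$m^{\mathrm P}=\Theta\left(\frac{B+L}{\varepsilon}\right),\qquad m^{\mathrm S}=\Omega\left(\frac{R\min\{B,L/\log B\}}{\varepsilon}\right).$$

The first rate is also the full-information rate, so the whole price of bandit feedback on these classes comes from timing. Being able to postpone $B/4$ queries leaves the lower bound intact, whereas postponing $2B$ queries gives the pool rate.

*Then examine explicit classes.* For the affine multiplexer, a pool replaces $\min\{n,L\}$ in (1) by $\min\{n/\log n,L\}$. Its direct sum is thus mostly due to the feedback. Its restriction to vectors of weight two has gain $\Omega(n^{1/3}/\log n)$.

*Finally describe all the possibilities.* For $L\le B$, we characterize the pairs of pool and stream profiles up to a factor $O(\log^2B)$. For example, the rates $BL^\alpha/\varepsilon$ and $BL^\gamma/\varepsilon$ occur together for any $0\le\alpha\le\gamma\le1$.

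### 1.2 Relation to Earlier Work

The stream protocol and exploration by uniform guessing are due to Daniely et al. (2011). The bounds of Hanneke et al. (2026a) and ZYW, and the extension to subset queries by Hutton et al. (2026), concern streams. Hanneke et al. (2026b, Section 8) use a known pool as an intermediate step in a bandit upper bound. We know of no earlier separation between the two bandit protocols, and of no earlier description of the possible confidence profiles in either.

Sabato and Hess (2016) separate pools from streams for interactive algorithms, including binary active learning. Their separations concern which instances to select under a label budget, and they vanish when every instance may be selected. Here every instance may be queried, and the choice is which label to propose.

We take the multiplexer architecture and the all-negative record from ZYW. Our general limit follows from their upper bound and the observation that their baseline proof applies to pools. The idea of comparing online and offline assignment comes from random graph processes with choice (Bohman et al., 2011; Krivelevich and Spöhel, 2012). The hypergraph construction uses the first-moment method of Erdős (1947).

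*Reading route.* Section 2 defines the protocols, and Section 3 limits the gain. Section 4 develops two tools for multiplexers, which Sections 5 and 6 apply. The appendices contain the proofs in the same order.

## 2. Protocols and Structural Parameters

Let $\mathcal Y$ be finite and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be a known nonempty class. A distribution $\mathcal D$ and a target $h^\star\in\mathcal H$ are fixed, and $m$ independent instances arrive from $\mathcal D$. A *query* on an instance $x$ proposes a label $y$ and returns whether $y=h^\star(x)$. Each of the $m$ draws can be queried at most once.

After each arrival, a learner with *buffer $w$* may adaptively query the new instance and any instances it holds. It may carry at most $w$ unqueried instances to the next arrival. Dropped instances cannot be queried later. Memory and computation are unrestricted, the learner may be randomized, and its output $\hat h$ may be improper. All rules are assumed measurable.

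Let $m^{(w)}_{\mathcal H}(\varepsilon,\delta)$ be the least $m$ for which such a learner achieves $\Pr_{x\sim\mathcal D}[\hat h(x)\ne h^\star(x)]\le\varepsilon$ with probability at least $1-\delta$, for all $\mathcal D$ and $h^\star$. Then $m^{\mathrm S}=m^{(0)}$ is the usual bandit sample complexity, and $m^{\mathrm P}=m^{(\infty)}$. Throughout, $0<\varepsilon\le1/16$, $0<\delta\le1/4$, $\log=\log_2$, and implicit constants are universal.

A *witness* consists of instances $x_1,\dots,x_j$, integers $N_1,\dots,N_j\ge0$, and a nonempty set $U$ of restrictions of $\mathcal H$ to these instances. For every $i$, each vector of $U$ must have at least $N_i$ neighbors in $U$ that differ from it only in coordinate $i$. The value of the witness is $\sum_iN_i$. The dimension $B$ is the supremum of the values of witnesses with all $N_i\ge1$. The anchored dimension $A$ is the supremum over witnesses with $j\ge2$ and some $N_i=0$. Empty suprema are zero.

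We use three results of ZYW (their Sections 2 and 6).

- **(Z1)** We have $\max\{A,R-1\}\le B\le A+R-1$. Also, $A>0$ exactly when two hypotheses agree at one point and differ at another.
- **(Z2)** If $B<\infty$, then $m^{\mathrm S}=O\big((B\log^2(2R)+R(1+L))/\varepsilon\big)$.
- **(Z3)** Every nonempty subclass $\{h:h(x)=y\}$ has bandit DS dimension at most $A$ and at most $A+1$ labels per instance.

We also use the theorem of Hanneke (2016) that a binary class of VC dimension $d$ is PAC learnable from $O((d+L)/\varepsilon)$ labeled examples.

## 3. A Limit on the Gain for Every Class

**Theorem 1 (General limit).** *Every class with $B<\infty$ satisfies*

$$m^{\mathrm P}\ge\max\left\{\frac{R-1}{4},\ \frac{A}{32\varepsilon},\ \frac{\mathbf 1\{A>0\}L}{8\varepsilon}\right\}\tag{2}$$

*and*

$$m^{\mathrm P}\le m^{\mathrm S}\le O\big(\min\{R,L+\log^2(2R)\}\big)\,m^{\mathrm P}.\tag{3}$$

*Proof: Appendix B.*

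A polynomial gain therefore requires high confidence. Together, (2) and (3) also give $m^{\mathrm S}=O((m^{\mathrm P})^2)$.

## 4. Finding and Avoiding Dependencies

Let $V$ be a set of $N$ points, and let $\mathcal C_1,\dots,\mathcal C_n\subseteq\{0,1\}^V$ be nonempty. Their *multiplexer* has instance space $\{a\}\cup V$ and hypotheses

$$h_{g,c}(a)=\bot,\qquad h_{g,c}(x)=(g,c(x))\quad(x\in V),\qquad g\in[n],\ c\in\mathcal C_g.$$

We call $g$ a group and call instances in $V$ informative. Let $d_g$ be the VC dimension of $\mathcal C_g$, and put $d=\max_gd_g$.

A sequence in $V$ is *free* for a binary class if every bit pattern on it is realized. Otherwise it is *dependent*. Freeness ignores order and passes to subsequences, and a sequence with a repeated entry is dependent. A class is *down-closed* if it consists of the indicators of a family closed under taking subsets.

### 4.1 Upper-Bound Module: Spend One Dependency on Each Group

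Call a binary class *$(D,r)$-short* if every sequence of length $D$ has a dependent subsequence of length at most $r$. On such a subsequence some pattern is missing. Proposing the opposite bits must produce a positive response if the tested group is the true one.

**Proposition 2 (Dependency search).** *Let $D\ge1$, and suppose that $\mathcal C_g$ is $(D,r)$-short for every $g\in J\subseteq[n]$. Put $q_g=\min\{d_g+1,L\}$ if $\mathcal C_g$ is down-closed, and $q_g=L$ otherwise. Then*

$$m^{(D-1)}=O\left(\frac{d+L+D+r|J|+\sum_{g\notin J}q_g}{\varepsilon}\right).$$

*In particular, $J=\emptyset$ and $D=1$ give a stream bound.*

*Proof: Appendix C.2.*

The cost $D$ is paid only once, because instances not used for one group remain available for the next.

### 4.2 Lower-Bound Module: Keep Most Groups Free

Call a binary class *$(k,\beta)$-stable* if appending a uniform point of $V$ to any free sequence of length less than $k$ makes it dependent with probability at most $\beta$. Call it *$(\ell,\delta)$-rich* if some prior on the class gives mass at least $2\delta$ to every pattern on every free sequence of length less than $\ell$.

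**Proposition 3 (Surviving groups).** *Let $\ell\ge1$ be an integer. Suppose that $n\ge4$ groups of a multiplexer carry the same $(\ell,\delta)$-rich class $\mathcal C$. Further groups are allowed.*

*(a) If $\mathcal C$ is $(\ell+w,1/(n\ell))$-stable, then $m^{(w)}>n\ell/(64\varepsilon)$.*

*(b) If $n\ell$ independent uniform points of $V$ contain a dependent subsequence of length less than $\ell$ with probability at most $1/16$, then $m^{\mathrm P}>n\ell/(64\varepsilon)$.*

*Both bounds hold for learners that know the instance distribution.*

*Proof: Appendix C.3.*

Part (a) controls one growing sequence for each group. Part (b) must control every short subsequence of the sample. The separations come from this difference.

## 5. When Timing Is the Whole Cost

### 5.1 A Class with an Abrupt Threshold

We want a class for which $s$ points chosen online almost never contain a dependency, while any $2s+1$ points contain a very short one.

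**Lemma 4 (Short and stable classes).** *For all integers $N\ge2$ and $s\ge1$, there is a down-closed class $\mathcal C_{N,s}$ on $N$ points that is $(2s+1,\,2\lceil4\log N\rceil)$-short and $(s+1,\,2s/N)$-stable.*

*Proof: Appendix D.1.*

Fix integers $n\ge4$ and $w\ge2$ with $w\ge n\log w$. Let $\mathcal H_{n,w}$ be the multiplexer of $n$ copies of $\mathcal C_{N,2w}$, where $N=4nw^2$.

**Theorem 5 (Pool–stream separation).** *The class $\mathcal H_{n,w}$ has $R=2n$ and $2w<A=B\le4w$. Its full-information sample complexity, $m^{\mathrm P}$, and $m^{(4w)}$ are all $\Theta((w+L)/\varepsilon)$. In contrast,*

$$m^{\mathrm S}\ge m^{(w)}=\Omega\left(\frac{n\min\{w,L/\log w\}+w+L}{\varepsilon}\right).$$

*For $L\ge w\log w$, both $m^{\mathrm S}$ and $m^{(w)}$ are $\Theta((RB+L)/\varepsilon)$.*

*Proof: Appendix D.2.*

**Corollary 6 (Worst-case gain).** *For every $R_0\ge8$ and $L\ge16$, some finite class with $R\le R_0$ has, at every $\varepsilon$, gain*

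$$\Omega\left(\frac{\min\{R_0,L/\log L\}}{\log L}\right).$$

*Proof: Appendix D.2.*

This matches (3) up to logarithmic factors in $R_0$ and $L$. At $L=R_0\log R_0$, the gain is $\Omega(R_0/\log R_0)$. At that confidence and fixed $\varepsilon$, the stream complexity is the square of the pool complexity up to logarithmic factors.

### 5.2 Two Explicit Classes

The affine multiplexer of ZYW has $n$ groups and $V=\mathbb F_2^n\setminus\{0\}$. Each group carries all the functions $x\mapsto\langle\theta,x\rangle$. Restricting $V$ to vectors of weight two gives the *cut multiplexer*, whose groups carry the cuts of the complete graph on $n$ vertices.

**Theorem 7 (Linear multiplexers).** *Let $n\ge16$.*

*(a) The affine multiplexer has $m^{\mathrm P}=\Theta\big((n\min\{n/\log n,L\}+L)/\varepsilon\big)$.*

*(b) The cut multiplexer has $m^{\mathrm P}=O((n\log n+L)/\varepsilon)$ and $m^{\mathrm S}=\Omega(n\min\{n^{1/3},L\}/\varepsilon)$.*

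*Proof: Appendix D.3.*

Comparison with (1) shows that the largest gain on the affine multiplexer is $\Theta(\log n)$ when four divides $n$. At $L=n^{1/3}$, the cut multiplexer has gain $\Omega(n^{1/3}/\log n)$.

## 6. Which Pairs of Confidence Profiles Occur

For $L\ge2$, define the pool profile by

$$\Pi^{\mathrm P}(L)=\sup_{0<\varepsilon\le1/16}\varepsilon\,m^{\mathrm P}(\varepsilon,e^{-L}),$$

and define $\Pi^{\mathrm S}$ in the same way. Fix an integer $b\ge2$. Call $F:[1,b]\to(0,\infty)$ *admissible* if $F(1)=b$, $F$ is nondecreasing, and $F(L)/L$ is nonincreasing. Write $u\approx v$ when $u/v$ and $v/u$ are both $O(\log^2b)$.

**Theorem 8 (All pairs of profiles).**

*(a) For every class with $B=b$, there are admissible functions $F\le G$ such that $\Pi^{\mathrm P}\approx F$ and $\Pi^{\mathrm S}\approx G$ on $[2,b]$.*

*(b) For all admissible $F\le G$, there is a finite class with $B\approx b$ such that, for every $\varepsilon\le1/16$ and $L\in[2,b]$,*

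$$\varepsilon\,m^{\mathrm P}(\varepsilon,e^{-L})\approx F(L),\qquad\varepsilon\,m^{\mathrm S}(\varepsilon,e^{-L})\approx G(L).$$

*Proof: Appendix E.*

The construction uses two kinds of groups at each dyadic scale. Groups of the first kind are costly in both protocols and shape $F$. Groups of the second kind come from Lemma 4. A pool tests them cheaply, so they shape only $G$.

The theorem also bears on the question of ZYW about which structure determines the stream profile. A lower-bound argument that reveals the whole instance sequence to the learner also bounds $m^{\mathrm P}$. Such an argument can miss the stream complexity by a factor $\Omega(R/\log R)$.

## 7. Conclusion

The cost of confidence under bandit feedback has one part that persists in a pool and another that comes from answering immediately. The second part is at most a polylogarithmic factor at constant confidence. At high confidence it can be nearly a factor $R$, and every division between the two parts that is consistent with admissibility occurs.

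Two gaps remain. We do not know whether the largest gain is of order $R$, of order $R/\log R$, or in between. Also, Theorem 8 describes the profiles only for $L\le B$, although Theorems 1, 5 and 7 hold for all $L$.

## Appendix A. Proof Roadmap

| Result | Immediate dependencies | Proof |
|---|---|---|
| Theorem 1 | (Z1)–(Z3) | B |
| Proposition 2 | Hanneke (2016) | C.2 |
| Proposition 3 | None | C.3 |
| Lemma 4 | None | D.1 |
| Theorem 5, Corollary 6 | Theorem 1, Propositions 2–3, Lemmas 4 and 9 | D.2 |
| Theorem 7 | Theorem 1, Propositions 2–3, Lemma 9 | D.3 |
| Theorem 8 | (Z1), (Z2), Theorem 1, Propositions 2–3, Lemmas 4 and 9 | E |

## Appendix B. Proof of the General Limit

*Role in the argument.* We repeat the three baseline arguments of ZYW in a form that ignores the timing of queries, and then compare them with a stream upper bound.

**Proof of Theorem 1.** Suppose that a label is uniform on $k$ values and is accessible only through at most $c$ equality tests. A final guess is then correct with probability at most $(c+1)/k$. Indeed, fix the seed and follow the all-negative path. All values not tested on this path lead to the same guess.

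*Width.* Assume $R\ge2$. Put all the mass on a point with $R$ labels and choose its label uniformly. Success requires $(m+1)/R\ge3/4$, so $m\ge(R-1)/4$.

*Anchored dimension.* Take an anchored witness of value $A\ge1$. An instance with $N_i>0$ occurs at no other coordinate, since otherwise there would be no neighbor in coordinate $i$. Give each such $x_i$ mass $8\varepsilon N_i/A$, and put the remaining mass on an instance of multiplicity zero. Choose the target's restriction uniformly from $U$.

Let $m\le A/(32\varepsilon)$, and let $K_i$ count the draws of $x_i$. Then $\mathbb EK_i\le N_i/4$. Given the whole sample and all other target coordinates, the label of $x_i$ is uniform on at least $N_i+1$ values and is tested at most $K_i$ times. The output therefore errs at $x_i$ with probability at least

$$1-\frac{N_i/4+1}{N_i+1}\ge\frac38.$$

The total error on these points is at most $8\varepsilon$ and has mean at least $3\varepsilon$. It exceeds $\varepsilon$ with probability at least $2/7>\delta$.

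*Confidence.* If $A>0$, choose two hypotheses as in (Z1). Put mass $2\varepsilon$ on a point where they differ and the rest on a point where they agree. For a uniform choice between them, failure has probability at least $\frac12(1-2\varepsilon)^m\ge\frac12e^{-4\varepsilon m}$. Hence $m\ge(L-\ln2)/(4\varepsilon)\ge L/(8\varepsilon)$. This proves (2).

*Compare with a stream.* If $A=0$, distinct hypotheses disagree everywhere. There are then $R$ of them, and $m^{\mathrm S}\le R-1\le4m^{\mathrm P}$.

If $A\ge1$, guess uniformly among the realized labels for $\lceil R\ln(2/\delta)\rceil$ rounds. A positive response occurs except with probability $\delta/2$. On fresh rounds, apply (Z2) with failure probability $\delta/2$ to the hypotheses consistent with that response. By (Z3),

$$m^{\mathrm S}=O\left(RL+\frac{A\log^2(2R)}{\varepsilon}+\frac{\min\{R,A\}L}{\varepsilon}\right).$$

By (2), each of $R$, $A/\varepsilon$ and $L/\varepsilon$ is $O(m^{\mathrm P})$. The first and third terms are therefore $O(\min\{R,L\})\,m^{\mathrm P}$, and the second is $O(\log^2(2R))\,m^{\mathrm P}$. Since $\log^2(2R)=O(R)$, this proves (3). ∎

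## Appendix C. Proofs for the Two Modules

### C.1 Dimensions and Priors

**Lemma 9.** *(a) Every multiplexer has $A=B=\max\{R-1,d\}$.*

*(b) Every nonempty binary class on $N$ points is $(\ell,\delta)$-rich for $\ell\le\ell_N:=1+\lfloor L/(2\ln(2N+1))\rfloor$.*

*(c) The class of linear functions on any $V\subseteq\mathbb F_2^n$ is $(\ell,\delta)$-rich for $\ell\le\log(1/\delta)$.*

*Role in the argument.* Part (a) extends the dimension calculation of ZYW. Parts (b) and (c) supply the priors required by Proposition 3.

**Proof.** (a) A witness on one coordinate has value at most $R-1$. Consider a witness on at least two coordinates with all $N_i\ge1$. It cannot contain $a$, where all hypotheses agree. Neighbors therefore share a label at some point of $V$, so they belong to the same group. Hence every $N_i$ equals one. The vectors of any represented group are closed under single bit flips, so they form a full cube. The value is thus at most $d$. Both $R-1$ and $d$ are attained when positive, which gives the formula for $B$. Appending $a$ with multiplicity zero shows that $A\ge B$, and (Z1) gives the reverse inequality.

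(b) There are at most $(2N+1)^{\ell-1}$ labeled sequences of length less than $\ell$. Choose one consistent function for each realizable labeled sequence, and take the uniform prior on the chosen functions. Each has mass at least $(2N+1)^{1-\ell}\ge\sqrt\delta\ge2\delta$.

(c) The free sequences are the linearly independent ones. For uniform $\theta$, each pattern on $j<\ell$ independent vectors has probability $2^{-j}\ge2\delta$. ∎

### C.2 The Search Procedure

**Proof of Proposition 2.** An informative positive response identifies the true group. We test the groups in turn and stop the search at the first such response.

*Test the groups in $J$.* Hold informative instances until $D$ are available, counting the current arrival. For the current group $g$, choose a dependent subsequence $z_1,\dots,z_j$ with $1\le j\le r$, and a pattern $\sigma$ that $\mathcal C_g$ does not realize on it. Propose $(g,1-\sigma_i)$ at each $z_i$. If the target is $h_{g,c}$ and all responses are negative, then $c$ realizes $\sigma$, which is impossible. Keep the other instances, at most $D-1$ in number, for the next group. All these tests need at most $D+r|J|$ informative arrivals.

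*Test the other groups.* Let $t=\lceil\log(3/\delta)\rceil=O(L)$. By default, propose group $g$ with an independent fair bit on each of the next $t$ informative arrivals. This misses the true group with probability at most $\delta/3$.

If $\mathcal C_g$ is down-closed and $d_g+1<t$, use only $d_g+1$ arrivals. Propose $(g,0)$ at a point that is new in this test, and $(g,1)$ at a repeated point. Suppose that $g$ is true and all responses are negative. No point can have repeated, since both bits would then have been tried. The target bit is therefore one on $d_g+1$ distinct points. These points are shattered by down-closure, a contradiction.

*Count the rounds.* The tests need at most $T=O(D+r|J|+\sum_{g\notin J}q_g)$ informative arrivals. Our output will always predict $\bot$ at $a$, so we may assume that $\mathcal D(V)>\varepsilon$. Reserve $\lceil(2T+8\ln(3/\delta))/\varepsilon\rceil$ rounds for the search. A binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Hence the reserved rounds contain $T$ informative arrivals except with probability $\delta/3$.

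*Learn within the group.* Once $g$ is known, proposing $(g,1)$ at $x\in V$ reveals $c(x)$. Extend the functions of $\mathcal C_g$ by zero at $a$. Run the learner of Hanneke (2016) on $O((d+L)/\varepsilon)$ fresh rounds with failure probability $\delta/3$, and attach the label $g$ to its predictions on $V$. The three failure probabilities sum to at most $\delta$. ∎

### C.3 The All-Negative Record

**Proof of Proposition 3.** Give $a$ mass $1-4\varepsilon$ and spread the rest uniformly over $V$. Choose $g$ uniformly from the $n$ specified groups, and choose $c$ independently from the prior in the definition of richness. Consider a learner with $m\le n\ell/(64\varepsilon)$, and fix its seed. The number $M$ of informative draws satisfies $\mathbb EM\le n\ell/16$.

*Define the record.* Run the learner with truthful responses at $a$ and negative responses on $V$. On histories that no target realizes, extend its rule in any way that respects the protocol. This run depends on the sample but not on the target. Let $Q_g$ be the sequence of informative instances queried so far with a label of group $g$.

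By induction over the queries, $h_{g,c}$ produces this record whenever $c$ takes the opposite of the proposed bit at every entry of the final $Q_g$. Say that $g$ *survives* if the final $Q_g$ is free and has length less than $\ell$. For each surviving group, targets of prior mass at least $2\delta/n$ produce the record.

*Few groups receive many queries.* Each draw is queried at most once, so $\sum_g|Q_g|\le M$. The expected number of groups with $|Q_g|\ge\ell$ is at most $n/16$.

*Few short sequences are dependent.* We claim that, for each $g$, the final $Q_g$ is both dependent and shorter than $\ell$ with probability at most $1/8$.

In case (a), let $W$ be the sequence of informative instances in the buffer. Call an arrival *bad* if, just before it, $|Q_g|<\ell$ and the concatenation $Q_gW$ is free, while the new instance lies in $V$ and makes this concatenation dependent. The concatenation is determined by the past and has length less than $\ell+w$. By stability, each arrival is bad with probability at most $4\varepsilon/(n\ell)$. Some arrival is bad with probability at most $4\varepsilon m/(n\ell)\le1/16$.

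Querying or dropping an instance only reorders or shortens $Q_gW$. In the absence of bad arrivals, this sequence therefore stays free as long as $|Q_g|<\ell$. The claim follows.

In case (b), generate the informative draws as the first $M$ terms of an independent uniform sequence. Markov's inequality gives $\Pr[M>n\ell]\le1/16$. By assumption, the first $n\ell$ terms contain a dependency shorter than $\ell$ with probability at most $1/16$. The claim follows again.

*Convert survivors into failure.* The expected number of survivors is at least $13n/16$. An output with error at most $\varepsilon$ must name the true group on at least three quarters of $V$. The output on our record can therefore succeed for at most one group. Averaged over the sample and the target, failure has probability at least

$$\left(\frac{13n}{16}-1\right)\frac{2\delta}{n}\ge\frac98\,\delta>\delta.$$

This holds for every seed, and hence for the randomized learner. Some fixed target then has failure probability greater than $\delta$. The distribution did not depend on the learner, so it may be given to the learner in advance. ∎

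## Appendix D. Proofs of the Separations

### D.1 The Hypergraph

*Role in the argument.* The construction makes the hypotheses of Propositions 2 and 3(a) hold at lengths that differ by only a factor of two.

**Proof of Lemma 4.** Put $k=\lceil4\log N\rceil$ and $D=2s+1$. For the indicators of a down-closed family $\mathcal I$, a sequence is free exactly when its entries are distinct and form a member of $\mathcal I$. A repetition is a dependency of length two. It thus suffices to find $\mathcal I$ with two properties.

1. Every $D$-set contains a nonmember of size at most $2k$.
2. For every $I\in\mathcal I$ with $|I|\le s$, at most $s$ points $x\notin I$ satisfy $I\cup\{x\}\notin\mathcal I$.

If $D\le2k$ or $D>N$, the family of all sets of size at most $2s$ has both properties. Assume from now on that $2k<D\le N$.

*Choose the edges.* Make each $k$-set an edge independently with probability

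$$p=\frac{2D\ln N}{\binom Dk}.$$

We have $p\le1$, because $\binom Dk\ge2^k\ge N^4$ and $2\ln N\le N$. Let $\mathcal I$ consist of the sets that contain no edge.

*Every large set contains an edge.* Property 1 fails with probability at most

$$N^D\exp\left(-p\binom Dk\right)=N^{-D}.$$

*Every small set has few completions.* Fix a set $I$ with $|I|\le s$. Say that $x\notin I$ *completes* $I$ if some edge contains $x$ and lies in $I\cup\{x\}$. We have

$$\binom Dk=\frac Dk\binom{2s}{k-1}\ge\frac Dk\,2^{k-1}\binom s{k-1}.$$

A given point therefore completes $I$ with probability at most

$$p\binom s{k-1}\le4k\,2^{-k}\ln N\le N^{-2},$$

where the last step uses $2k\le N$, $2\ln N\le N$ and $2^k\ge N^4$.

For different points $x\notin I$, these events involve disjoint collections of potential edges and are independent. Hence $I$ has at least $s+1$ completing points with probability at most $N^{s+1}N^{-2(s+1)}$. The empty set has no completing points, and there are at most $N^s$ nonempty sets of size at most $s$. Property 2 thus fails with probability at most $1/N$. Since $N^{-D}+1/N<1$, some outcome has both properties. ∎

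### D.2 The Nearly Maximal Gain

**Proof of Theorem 5.** By Lemma 4, the common binary class is $(4w+1,r)$-short and $(2w+1,1/(nw))$-stable. Here $r=O(\log w)$, because $N\le4w^3$.

*Dimensions.* Shortness gives $d\le4w$. Stability allows a free sequence to be extended until it has length $2w+1$, so $d>2w$. In particular, some point takes both bits, and $R=2n\le2w$. Lemma 9(a) gives $A=B=d$.

*Pool and full-information rates.* Apply Proposition 2 with $J=[n]$ and $D=4w+1$. Since $nr=O(w)$, it gives $m^{(4w)}=O((w+L)/\varepsilon)$. This also bounds the pool and full-information complexities from above.

For the converse, restrict to a single group. This subclass has anchored dimension $d$, and on it a bandit query reveals the full label. Inequality (2) therefore shows that even full-information learning needs $\Omega((w+L)/\varepsilon)$ examples.

*Stream rate.* Put $\ell=\min\{w,\ell_N\}=\Omega(\min\{w,L/\log w\})$. The binary class is $(\ell,\delta)$-rich by Lemma 9(b). It is $(\ell+w,1/(n\ell))$-stable because $\ell\le w$. Proposition 3(a) gives $m^{(w)}>n\ell/(64\varepsilon)$. Together with $m^{(w)}\ge m^{\mathrm P}$, this proves the lower bound.

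Proposition 2 with $J=\emptyset$ and $D=1$ gives $m^{\mathrm S}=O((nw+L)/\varepsilon)$. This matches the lower bound when $L\ge w\log w$. ∎

**Proof of Corollary 6.** Take $w=\lceil L\rceil$ and $n=\lfloor\min\{R_0/2,\,w/\log w\}\rfloor\ge4$. Theorem 5 gives $m^{\mathrm P}=O(L/\varepsilon)$ and $m^{\mathrm S}=\Omega(nL/(\varepsilon\log L))$. ∎

### D.3 The Linear Classes

*Role in the argument.* The standard Hamming and Moore counting arguments supply the short dependencies.

**Proof of Theorem 7.** Both binary classes have VC dimension at most $n$.

*Affine upper bound.* Put $D=\lceil n^{3/2}\rceil$ and $t=\lfloor2n/\log n\rfloor+1\le n$. Then

$$\binom Dt\ge(D/t)^t\ge n^{t/2}>2^n.$$

Among any $D$ vectors, two distinct sets of $t$ indices therefore have the same sum. Their symmetric difference is dependent, so the class is $(D,2t)$-short. Proposition 2 gives $O((n^2/\log n+L)/\varepsilon)$ with $J=[n]$, and $O(nL/\varepsilon)$ with $J=\emptyset$ and $D=1$. Take the smaller bound.

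*Affine lower bound.* Put $\ell=\lfloor\min\{n/(4\log n),\log(1/\delta)\}\rfloor\ge1$. A sequence of $n\ell\le n^2$ vectors has at most $n^{2\ell}\le2^{n/2}$ nonempty subsequences of length less than $\ell$. For independent uniform nonzero vectors, each subsequence sums to zero with probability at most $1/(2^n-1)$. Since $2^{n/2}/(2^n-1)\le1/16$, Lemma 9(c) and Proposition 3(b) give $m^{\mathrm P}>n\ell/(64\varepsilon)$. Inequality (2) supplies the term $L/\varepsilon$.

*Cut upper bound.* Regard vectors of weight two as edges. A sequence is dependent exactly when it contains a repeated edge or a cycle. Take $2n$ distinct edges on $n$ vertices, and repeatedly delete vertices of degree at most two. Deleting all vertices would remove at most $2(n-1)$ edges, so a subgraph of minimum degree at least three remains.

Let $j=\lceil\log n\rceil$. If this subgraph had no cycle of length at most $2j$, breadth-first search would reach at least $3\cdot2^{j-1}>n$ distinct vertices at depth $j$. The class is therefore $(2n,2j)$-short, and Proposition 2 gives the bound.

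*Cut lower bound.* Put $\ell=\lfloor\min\{(n/4)^{1/3},\log(1/\delta)\}\rfloor\ge1$. A forest with fewer than $\ell$ edges touches at most $2\ell$ vertices. A new edge creates a dependency only if both its endpoints are among them. This has probability at most

$$\binom{2\ell}2\Big/\binom n2\le\frac{4\ell^2}{n^2}\le\frac1{n\ell}.$$

Lemma 9(c) and Proposition 3(a), with $w=0$, complete the proof. ∎

## Appendix E. Proof of the Profile Characterization

### E.1 Every Pair Is Admissible

*Role in the argument.* Voting over independent runs limits the growth of each profile. The baseline and (Z2) make the two profiles start together.

**Proof of Theorem 8(a).** Let $\Pi$ be either profile. It is nondecreasing in $L$.

*Growth is at most linear.* Fix $L'\ge L\ge2$ and put $k=\lceil20L'/L\rceil$. Run $k$ independent copies of a learner with error $\varepsilon/10$ and failure probability $e^{-L}$, one after another, and output their plurality vote. Since $\ln2\le0.35L$, at least $0.4k$ copies fail with probability at most

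$$2^ke^{-0.4kL}\le e^{-kL/20}\le e^{-L'}.$$

Suppose that fewer copies fail. Wherever the vote is wrong, at least $k/2$ copies are wrong, including at least $k/10$ successful copies. The errors of the successful copies sum to at most $k\varepsilon/10$. By Markov's inequality, the vote has error at most $\varepsilon$. Consequently,

$$\Pi(L')\le10k\,\Pi(L)\le210\,(L'/L)\,\Pi(L).\tag{4}$$

*The profiles start together.* Inequality (2) at $\varepsilon=1/16$ gives $R-1\le64\Pi(L)$ and $A\le32\Pi(L)$. With (Z1) and (Z2), this yields

$$b/96\le\Pi(L)\le O(bL\log^2b).\tag{5}$$

*Regularize.* For $L\in[1,b]$, put

$$\widetilde\Pi(L)=\inf_{u\ge2}\Pi(u)\max\{1,L/u\},\qquad\widehat\Pi(L)=\min\big\{bL,\max\{b,\widetilde\Pi(L)\}\big\}.$$

Infima and maxima preserve the property that $f(L)$ is nondecreasing and $f(L)/L$ is nonincreasing. Also $\widehat\Pi(1)=b$, so $\widehat\Pi$ is admissible. For $L\ge2$, monotonicity and (4) give $\Pi(L)/210\le\widetilde\Pi(L)\le\Pi(L)$. Then (5) gives $\widehat\Pi\approx\Pi$. The construction preserves the order $\Pi^{\mathrm P}\le\Pi^{\mathrm S}$, so we may take $F=\widehat\Pi^{\mathrm P}$ and $G=\widehat\Pi^{\mathrm S}$. ∎

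### E.2 Every Admissible Pair Occurs

*Role in the argument.* The upper bounds sum over all scales of the construction. Each lower bound uses the single scale closest to $L$.

**Proof of Theorem 8(b).** Let $V$ have $N=512b^4$ points. For each $s\in\{1,2,4,\dots\}$ with $s\le b$, include the following groups in a multiplexer:

- $4\lceil F(s)/s\rceil$ *plain* groups, each carrying the indicators of all sets of size at most $s$;
- $4\lceil G(s)/s\rceil$ *hypergraph* groups, each carrying $\mathcal C_{N,s}$.

For $H\in\{F,G\}$ and $L\in[1,b]$, admissibility gives

$$1\le\frac{H(s)}s\le b,\qquad\frac{H(s)}s\min\{s,L\}\le H(L).\tag{6}$$

Thus there are at most $8H(s)/s$ groups of the corresponding kind at scale $s$, and $O(b\log b)$ groups in total. All the classes at scale $s$ are down-closed and have VC dimension at most $2s$. The largest plain class has VC dimension greater than $b/2$. Lemma 9(a) therefore gives $B\approx b$.

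*Upper bounds.* Fix $L\in[2,b]$, and note that $d+L\le3b\le3F(L)$. By (6), the plain groups at one scale contribute $O(F(L))$ to $\sum_gq_g$, and the hypergraph groups contribute $O(G(L))$. Proposition 2 with $J=\emptyset$ and $D=1$ gives

$$\varepsilon\,m^{\mathrm S}=O(G(L)\log b).$$

For a pool, let $J$ consist of all hypergraph groups. They are $(2b+1,r)$-short with $r=O(\log b)$. Hence

$$\varepsilon\,m^{\mathrm P}=O(b\log^2b+F(L)\log b)=O(F(L)\log^2b).$$

*Lower bounds.* Choose the scale with $L/2<s\le L$, and put $\ell=\min\{s,\ell_N\}=\Omega(L/\log b)$. Every binary class in the construction is $(\ell,\delta)$-rich by Lemma 9(b). For $H\in\{F,G\}$, let $n_H=4\lceil H(s)/s\rceil\ge4$. Since $H(s)/s\ge H(L)/L$, we have

$$n_H\ell=\Omega(H(L)/\log b),\qquad n_H\ell\le8b^2.$$

The hypergraph class at this scale is $(\ell,1/(n_G\ell))$-stable, because $\ell\le s$ and $2s/N\le1/(8b^2)$. Proposition 3(a) gives $\varepsilon\,m^{\mathrm S}=\Omega(G(L)/\log b)$.

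For the plain class, a sequence shorter than $\ell$ is dependent only if it has a repeated entry. Among $n_F\ell$ uniform points, a repetition has probability at most $(8b^2)^2/(2N)=1/16$. Proposition 3(b) gives $\varepsilon\,m^{\mathrm P}=\Omega(F(L)/\log b)$. ∎
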